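# Zeno switching and exponential lower bounds for nonoverlapping domain decomposition of gas networks with valves

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the decomposition by virtual controls that Leugering, Martin, Schmidt, and Sirvent introduced for time-discrete semilinear gas networks, in the version where every sub-graph also optimizes its valves. The two transmission parameters are arbitrary positive constants, and any constant under-relaxation is allowed. We first confirm the Zeno phenomenon that these authors suspected. For a generic line of pipes at rest with one valve, no switching costs, and a small time step, the iteration converges locally while the valve flips infinitely often. The main part treats positive switching costs and a sufficiently high reference pressure. For each choice of the parameters we construct networks with $O(n)$ pipes and at most one valve per sub-graph. With frozen valves, the iteration converges on them at a rate independent of $n$. With free valves and started from rest, it needs at least $2^n$ valve changes to find the unique optimum. On other such networks, the valves enter a cycle of length at least $2^n$ from every start in a prescribed bounded set. Deciding whether the iteration converges is PSPACE-hard.

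**Keywords:** mixed-integer optimal control, gas networks, nonoverlapping domain decomposition, virtual controls, Zeno phenomenon, lower bounds

## 1. Introduction

We consider one time step of the optimal control of semilinear gas flow in a network with valves. Leugering et al. (2017) decompose this problem into so-called virtual control problems on sub-graphs, which exchange Robin data in the tradition of Lions (1990), Benamou (1996), and Lagnese and Leugering (2004). Their convergence result, Theorem 4, concerns fixed valve positions. The purpose of the decomposition, however, is to solve small mixed-integer problems on the sub-graphs. In their Example 7 they warn that the optimal switching might then change infinitely often even if the Robin data converge, and they leave this Zeno phenomenon open.

Later work has turned to other schemes. Hante et al. (2023) decompose in time and prove convergence for a class of discrete-continuous linear-quadratic problems. Krug et al. (2024) decompose in space, but use a penalty alternating direction method. Splitting methods are also known to cycle on discrete sets; see, e.g., Bauschke et al. (2019). We know of no example or lower bound for the mixed-integer virtual control iteration.

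This article shows that convergence for fixed valves does not carry over to that iteration, whatever constant parameters are chosen. We proceed in three steps.

First, we exhibit the Zeno phenomenon on a line with one valve and no switching costs (Theorem 1). The virtual controls make the error spiral towards zero, so it keeps crossing the switching surface. This requires a tie in the limit, and one might hope that the method behaves well when there are no ties.

Second, we show that at high reference pressure, and with switching costs, suitably designed networks make the valves execute any symmetric threshold recursion of the form (17) below (Theorem 2). After an initial phase, all decisions are taken with a uniform margin.

Third, we remove the symmetry. This gives exponentially slow convergence, exponentially long cycles, and PSPACE-hardness (Theorem 3). In the first and the last case the optimization problem itself is trivial: its unique solution is to close all valves.

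Symmetry is the main obstacle. Two valves influence each other equally, because both effects come from one cost function. Symmetric threshold networks with a single delay have period at most two (Goles and Olivos, 1980), and their exponential transients (Goles and Martínez, 1989) require large weights. Goles et al. (2016) obtain PSPACE-completeness by designing the order of the updates. Here the algorithm updates everything in parallel, and we use echoes in the pipe network instead. For hardness results on the trajectory of a given algorithm, compare Fearnley and Savani (2015).

## 2. Modeling and the optimal control problem

Let $G$ be a finite metric graph whose pipes are the intervals $(0,\ell_i)$. We set $d_{ij}=-1$ if the node $n_j$ is the left end of pipe $i$, $d_{ij}=1$ if it is the right end, and $d_{ij}=0$ otherwise. Valves are nodes of degree two. We write $\xi_j=1$ for a closed valve and $\xi_j=0$ for an open one, so that the switching variable of Leugering et al. (2017) is $s_j=1-\xi_j$.

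Pressures are measured relative to a constant reference pressure $\bar p>0$. One semi-implicit Euler step leads from the old pressure and flow $(p^{\rm o},q^{\rm o})$, where $\bar p+p^{\rm o}>0$, to the solution of System 1.

**System 1.** Time-discrete network model

$$
\begin{aligned}
\beta p_i+\partial_xq_i&=\beta p_i^{\rm o}&&\text{in }(0,\ell_i),\\
\alpha q_i+\partial_xp_i+\frac{\gamma\,q_i|q_i|}{\bar p+p_i^{\rm o}}&=\alpha q_i^{\rm o}&&\text{in }(0,\ell_i),\\
p\text{ is continuous},\quad\sum_id_{ij}q_i(n_j)&=0&&\text{at junctions and open valves},\\
q_i(n_j)&=0&&\text{at closed valves and dead ends},\\
q_i(n_j)&=u_j&&\text{at controlled simple nodes}.
\end{aligned}
$$

This is System 3 of Leugering et al. (2017), without compressors and with one type of pipe. Here $\alpha=1/\Delta t$ and $\beta=Y^2\alpha$. The constant $Y>0$ is determined by the cross-section and the speed of sound, and $\gamma\ge0$ measures friction. We put $k:=Y\alpha$. The problem is to minimize

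$$
I:=\frac\kappa2\sum_i\left(\|p_i-p_i^d\|_{L^2}^2+\|q_i-q_i^d\|_{L^2}^2\right)+\frac\nu2\sum_ju_j^2+\frac{\kappa_{\rm s}}2\sum_js_j^2 \tag{1}
$$

subject to System 1, where $\kappa,\nu>0$ and $\kappa_{\rm s}\ge0$. The cited paper uses $\kappa_{\rm s}=1$ in its problem (6) and $\kappa_{\rm s}=0$ in its problem (25). We call the continuous functions $p^{\rm o},q^{\rm o},p^d,q^d$ the *data*, and we denote the optimal value for fixed $\xi$ by $I^*(\xi)$.

## 3. Domain decomposition

### 3.1. The mixed-integer iteration

We cut $G$ into sub-graphs $G_m$ at junctions of degree two. Each cut creates two *ports* $j$ and $j'$, one on either side. At a port, $P_j$ is the pressure and $Q_j:=-d_{ij}q_i(n_j)$ is the flow into the sub-graph. Let $I_m$ be the part of (1) that belongs to $G_m$. Given Robin data $g_j,h_j$, the virtual control problem is

$$
\begin{aligned}
\min_{\xi,u,v}\quad&I_m+\sum_{\text{ports }j}\left(\frac{v_j^2}{2\mu}+\frac\mu2P_j^2-h_jP_j\right)\\
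\text{s.t.}\quad&\text{System 1 on }G_m,\qquad Q_j+\sigma P_j=g_j+v_j,
\end{aligned}\tag{2}
$$

with parameters $\sigma,\mu>0$. Compared with Leugering et al. (2017), we have dropped the constants $h_j^2/(2\mu)$.

We use the complex notation

$$
\zeta:=\sigma+\mathrm i\mu,\qquad w_j:=g_j+\mathrm ih_j,\qquad z_j:=P_j+\mathrm iv_j/\mu,\qquad\|w\|:=\max_j|w_j|.
$$

In iteration $l$, all problems (2) are solved to global optimality with the Robin data $w^l$. Ties may be broken arbitrarily. This yields $\xi^l$ and $z^l$, and one sets

$$
w_{j'}^{l+1}=\varepsilon w_{j'}^l+(1-\varepsilon)T_j^l,\qquad T_j:=2\zeta z_j-w_j. \tag{3}
$$

For $\varepsilon=0$ this is the update (24) of the cited paper, and $\varepsilon\in[0,1)$ is the relaxation in its formula (16). The iteration commutes with adding $\bar p$ to all pressures and $\zeta\bar p$ to all $w_j$. Thus, the use of relative pressures changes nothing, and $w=0$ represents gas at rest at the reference pressure.

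For fixed $\xi$, we write $V^\xi(w)$ for the value of (2) and call $T^\xi(w)$ the *response* of the sub-graph.

### 3.2. Wellposedness for fixed valves

Fix $\xi$. We treat (2) and the problem on $G$ together, the latter being the case without ports. The optimality system consists of the constraints and System 2.

**System 2.** Adjoint equations

$$
\begin{aligned}
&\beta\phi-\partial_x\psi=-\kappa(p-p^d),\qquad
\alpha\psi-\partial_x\phi+\frac{2\gamma|q|\psi}{\bar p+p^{\rm o}}=-\kappa(q-q^d),\\
&\phi\text{ is continuous},\quad\textstyle\sum_id_{ij}\psi_i(n_j)=0\quad\text{at junctions and open valves},\\
&\psi=0\quad\text{at closed valves, dead ends, and controlled nodes},\\
&\nu u_j=-d_{ij}\phi_i(n_j)\quad\text{at controlled nodes},\\
&v_j=\mu\phi_i(n_j),\quad d_{ij}\psi_i(n_j)+\sigma\phi_i(n_j)+\mu P_j=h_j\quad\text{at ports}.
\end{aligned}
$$

As in Ahmad Ali et al. (2016), a small adjoint certifies global optimality. Take a solution of the optimality system and any feasible point, and mark their differences by a hat. Test the difference of the state equations with $(\phi,\psi)$ and integrate by parts. The first-order terms cancel, and the cost of the feasible point exceeds that of the solution by

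$$
\frac\kappa2\int(\hat p^2+\hat q^2)+\frac\nu2\sum\hat u_j^2+\sum\left(\frac{\hat v_j^2}{2\mu}+\frac\mu2\hat P_j^2\right)
+\int\frac{\gamma\psi}{\bar p+p^{\rm o}}\Big((q+\hat q)|q+\hat q|-q|q|-2|q|\hat q\Big). \tag{4}
$$

The last bracket has modulus at most $\hat q^2$. With $\Gamma:=\sup\gamma/(\bar p+p^{\rm o})$, we obtain the following.

**Lemma 1** *A solution of the optimality system with*

$$
4\Gamma\sup|\psi|\le\kappa \tag{5}
$$

*is the unique global minimizer for the given $\xi$.*

We next consider the *linear model* $\gamma=0$. Each pipe carries four constants of integration. After elimination of $u$ and $v$, each pipe end contributes two conditions. Hence, the optimality system is a square linear system.

This system is regular. Suppose that the data and $w$ vanish. Then both a given solution and zero are minimizers, so (4) shows that $p,q,u,v,P$ vanish. In particular, $\phi=\psi=0$ at the ports. Testing the adjoint equations with $(\phi,\psi)$ now gives $\int(\beta\phi^2+\alpha\psi^2)=0$.

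The argument also allows pipes of length zero, which transmit $p,q,\phi,\psi$ unchanged. We require that, after separation at closed valves, these pipes form trees, each of which touches a port or a pipe of positive length. In the homogeneous problem, $q$ and $\psi$ then vanish on these trees by the Kirchhoff conditions, and $p$ and $\phi$ vanish by continuity. Consequently, the linear model has an affine response $T_{\rm lin}^\xi$ and a quadratic value $V_{\rm lin}^\xi$. Their coefficients depend continuously on the data and on the lengths, down to length zero for such pipes.

Finally, we restore friction. Let $R$ bound $\|w\|$ and the supremum norms of the data. For $y=(p,q,\phi,\psi)$, the optimality system reads

$$
y=y_{\rm lin}(w)+\mathcal G\mathcal N(y).
$$

Here $\mathcal G$ is the solution operator of the linear model, which is bounded in the supremum norm, and $\mathcal N$ collects the two friction terms. On a ball of radius $O(R)$, the map $\mathcal N$ has size $O(\Gamma R^2)$ and Lipschitz constant $O(\Gamma R)$. If $\Gamma R$ is small, Banach's theorem yields a solution that satisfies (5). The difference $y-y_{\rm lin}$ has size $O(\Gamma R^2)$ and is $O(\Gamma R)$-Lipschitz in $w$. Since the cost is quadratic, the values differ by $O(\Gamma R^3)$.

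After elimination of $v$, the feasible set of (2) does not depend on $w$. The differential of the cost with respect to $w$ is $-\sum_j(v_j\,\mathrm dg_j/\mu+P_j\,\mathrm dh_j)$. As the minimizer is continuous in $w$, this is also the differential of $V^\xi$. We summarize.

**Lemma 2** *For each sub-graph with given $\alpha,\beta,\kappa,\nu,\sigma,\mu$ there is a constant $c_0$ with the following property. If the data are bounded by $R$ and $c_0\Gamma R\le1$, then for $\|w\|\le R$ the optimality system has a solution that satisfies (5). On this ball,*

$$
\|T^\xi-T^\xi_{\rm lin}\|\le c_0\Gamma R^2,\qquad
\operatorname{Lip}(T^\xi-T^\xi_{\rm lin})\le c_0\Gamma R,\qquad
|V^\xi-V^\xi_{\rm lin}|\le c_0\Gamma R^3, \tag{6}
$$

*and*

$$
\mathrm dV^\xi=-\operatorname{Im}\sum_jz_j\,\mathrm dw_j. \tag{7}
$$

## 4. The Zeno phenomenon

We consider a line with two dead ends and one cut. The sub-graph $G_1$ consists of a pipe of length $\ell_1$ from the cut to a valve and a pipe of length $\ell_2$ behind the valve. The sub-graph $G_2$ is a pipe of length $\ell_3$. All data vanish and $\kappa_{\rm s}=0$. Thus, the gas is at rest and is to be kept at rest. We fix $Y$ and let $\Delta t\to0$, so that $k\to\infty$.

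### 4.1. Response and switching criterion

In the linear model, a dead-end pipe of length $\ell$ with pressure $P$ at $x=0$ has the state

$$
p=P\,\frac{\cosh k(\ell-x)}{\cosh k\ell},\qquad q=YP\,\frac{\sinh k(\ell-x)}{\cosh k\ell}.
$$

Its inflow is $Y_\ell P$ and its tracking cost is $K_\ell P^2/2$, where

$$
Y_\ell=Y\tanh k\ell,\qquad K_\ell=\frac\kappa2\left(\frac{(1+Y^2)\tanh k\ell}{k}+\frac{(1-Y^2)\ell}{\cosh^2k\ell}\right). \tag{8}
$$

The sub-graph $G_1$ acts as such a pipe, with $\ell=\ell_1$ if the valve is closed and $\ell=\ell_1+\ell_2$ if it is open. Problem (2) becomes

$$
\min_P\ \frac{K_\ell}2P^2+\frac{((\sigma+Y_\ell)P-g)^2}{2\mu}+\frac\mu2P^2-hP.
$$

Its solution and value are smooth in $(Y_\ell,K_\ell)$ near the limit $(Y,0)$. At the limit, $z=P+\mathrm i\phi=w/(\zeta+Y)$. Hence, all linear responses tend to multiplication by

$$
\rho:=\frac{\zeta-Y}{\zeta+Y},\qquad|\rho|<1,\qquad\operatorname{Im}\rho>0.
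$$

The derivatives of the value with respect to $Y_\ell$ and $K_\ell$ are $P\phi$ and $P^2/2$. By (8),

$$
\mathrm e^{2k\ell_1}(Y_{\ell_1}-Y_{\ell_1+\ell_2})\to-2Y,\qquad
\mathrm e^{2k\ell_1}(K_{\ell_1}-K_{\ell_1+\ell_2})\to2\kappa(1-Y^2)\ell_1.
$$

Therefore, as real quadratic forms in the Robin datum $w_1$ of $G_1$,

$$
\mathrm e^{2k\ell_1}\left(V^1_{\rm lin}-V^0_{\rm lin}\right)\to\Phi:=\kappa(1-Y^2)\ell_1P^2-2YP\phi,\qquad P+\mathrm i\phi=\frac{w_1}{\zeta+Y}. \tag{9}
$$

The form $\Phi$ is indefinite.

### 4.2. Convergence with infinitely many switchings

The limit of (3) is $w^{l+1}=\mathcal Mw^l$, where

$$
\mathcal M=\begin{pmatrix}\varepsilon&(1-\varepsilon)\rho\\(1-\varepsilon)\rho&\varepsilon\end{pmatrix}.
$$

We have $\|\mathcal M\|<1$. The eigenvalues $\lambda_\pm=\varepsilon\pm(1-\varepsilon)\rho$ are not real, so $\mathcal M$ is invertible.

We exclude $Y=|\zeta|$ and all $Y$ for which $\arg\lambda_+$ or $\arg\lambda_-$ belongs to $\pi\mathbb Q$. This removes only countably many values. Indeed, each map $Y\mapsto\lambda_\pm$ is a Möbius transformation. Its image of the extended real line contains $1$, $2\varepsilon-1$, and nonreal points. The image is thus a circle and meets every line at most twice.

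For every $w\ne0$, the sequence $\Phi((\mathcal M^lw)_1)$ takes both signs. If $\varepsilon>0$, then $\operatorname{Re}\rho\ne0$ gives $|\lambda_+|\ne|\lambda_-|$. Consequently,

$$
(\mathcal M^lw)_1=\tfrac12(w_1+w_2)\lambda_+^l+\tfrac12(w_1-w_2)\lambda_-^l
$$

is asymptotic to one of its nonzero terms, and its arguments are dense. If $\varepsilon=0$, the sequence equals $\rho^lw_1$ for even $l$ and $\rho^lw_2$ for odd $l$, and its arguments are again dense.

By compactness of the unit sphere, there are $N_0$ and $\eta_0>0$ such that, for every $w\neq0$, the first $N_0$ values of $\Phi((\mathcal M^lw)_1)$ include one above $\eta_0\|w\|^2$ and one below $-\eta_0\|w\|^2$.

Now take any sequence with $w^0\ne0$ and

$$
\|w^{l+1}-\mathcal Mw^l\|\le\delta\|w^l\|. \tag{10}
$$

For small $\delta>0$, it decays geometrically and never vanishes. Moreover, $\|w^{l+t}-\mathcal M^tw^l\|\le N_0\delta\|w^l\|$ for $t<N_0$. After decreasing $\delta$, any $N_0$ consecutive indices therefore include one with $\Phi(w_1^l)>\delta\|w^l\|^2$ and one with $\Phi(w_1^l)<-\delta\|w^l\|^2$.

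For all small $\Delta t$, the linear model satisfies (10) with $\delta/2$ for either valve position, and the error in (9) is at most $\delta\|w\|^2/2$. Fix such a $\Delta t$ and apply (6) with $R=\|w\|$. On a small ball, which the iteration does not leave, the same bounds then hold with friction and with $\delta$ in place of $\delta/2$. We have proved the following.

**Theorem 1** *Let $\sigma,\mu>0$ and $\varepsilon\in[0,1)$. Consider the above line with zero data and $\kappa_{\rm s}=0$. For all but countably many $Y>0$, all $\kappa,\bar p,\ell_1,\ell_2,\ell_3>0$, and all $\gamma\ge0$, there is an $N_0$ such that the following holds for every sufficiently small $\Delta t$.*

*For every sufficiently small $w^0\ne0$, the iteration converges geometrically to the optimal rest state. Among any $N_0$ consecutive iterations, there is one in which the open valve is strictly better and one in which the closed valve is strictly better.*

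**Remark 1** *A tie in the limit is unavoidable. In general, $V^\xi-\sum_jg_j^2/(2\mu)$ is a finite-valued infimum of affine functions of $w$, so $V^\xi$ is continuous. If the Robin data converge and the limit problems have unique optimal valve positions, the valves therefore change only finitely often. The next two sections show how large this finite number can be.*

## 5. Networks that execute a threshold recursion

From now on, $\sigma,\mu,\alpha,\kappa_{\rm s}>0$ and $\varepsilon\in[0,1)$ are fixed. We choose

$$
Y=\sigma,\qquad\kappa=\frac{2k\mu}{1+\sigma^2},\qquad\nu=\frac1\mu. \tag{11}
$$

This choice will make the Robin conditions almost transparent, which is the aim of optimized Schwarz methods; see Gander (2006).

### 5.1. Three types of sub-graphs

We use long pipes of length $L>1$ and short pipes of length $\ell_0$. An *arm* is a long pipe with two short pipes attached at its outer end $x=L$. One of them leads to a port. The other leads to a controlled node and is oriented so that the control is an inflow.

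- A *relay* is a short pipe with two ports and zero data.
- A *terminal* is an arm with a dead end at $x=0$ and zero data.
- A *station* is a valve that is joined by two short pipes to two junctions, called the hubs $+$ and $-$. Each hub is the inner end of $n_{\rm a}$ arms. The sign $\tau_j=\pm1$ indicates the hub of arm $j$.

The data of a station depend on an amplitude $A>0$. Fix a smooth function $\Theta$ that equals $1$ near $x=0$ and vanishes for $x\ge1$. On the long pipe $j$ we take $q^d=-\tau_j\sigma A\Theta$. On the two pipes next to the valve, $q^d$ is the constant flow $n_{\rm a}\sigma A$ from hub $+$ to hub $-$. Elsewhere $q^d=0$. Everywhere we set

$$
p^d=0,\qquad q^{\rm o}=q^d,\qquad p^{\rm o}=\partial_xq^d/\beta.
$$

We first analyze a station in the linear model with $\ell_0=0$. Put $\eta:=\mathrm e^{-kL}$ and $c:=\kappa(1-\sigma^2)L$. On the long pipe $j$,

$$
p=a_j\mathrm e^{-kx}+b_j\mathrm e^{-k(L-x)},\qquad q-q^d=\sigma\left(a_j\mathrm e^{-kx}-b_j\mathrm e^{-k(L-x)}\right).
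$$

The conditions at the hubs are equivalent to

$$
a=\eta S^\xi b+\xi A\tau.
$$

Here $(S^\xi b)_j+b_j$ is twice the mean of $b$. The mean is taken over all arms if the valve is open, and over the arms at the hub of $j$ if it is closed.

At the outer end, $P_j=\eta a_j+b_j$ and $Q_j+u_j=\sigma(b_j-\eta a_j)$. The Robin condition thus reads $u_j+v_j=2\sigma b_j-g_j$. Since $\nu=1/\mu$, the best choice is $u_j=v_j$. Using (11) for the tracking term, we see that (2) amounts to minimizing

$$
\frac{\kappa_{\rm s}}2(1-\xi)+\sum_j\left[\frac\mu2(1-\eta^2)(a_j^2+b_j^2)+c\eta a_jb_j+\frac{(2\sigma b_j-g_j)^2}{4\mu}+\frac\mu2P_j^2-h_jP_j\right] \tag{12}
$$

over $b\in\mathbb R^{2n_{\rm a}}$. The minimizer is linear in $(w,\xi A)$. We compute the two contributions separately as $L\to\infty$.

For $A=0$, the coefficients of the $j$th bracket converge to those of

$$
\mu b_j^2+\frac{(2\sigma b_j-g_j)^2}{4\mu}-h_jb_j, \tag{13}
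$$

and $P_j=b_j$ in the limit. With $\phi_j=v_j/\mu$, the minimizer of (13) satisfies $2\sigma P_j-2\mu\phi_j=g_j$ and $2\mu P_j+2\sigma\phi_j=h_j$. In other words, $2\zeta z_j=w_j$.

For $w=0$ and $\xi=1$, uniqueness and symmetry give $b_j=\tau_jAb_*$ and $a_j=\tau_jA(1+\eta b_*)$. Each bracket then equals $A^2F(b_*)$, where $b_*$ minimizes

$$
F(b)=\frac\mu2+(2\mu+c)\eta b+\left(\frac{|\zeta|^2}\mu+(\mu+c)\eta^2\right)b^2.
$$

Thus, $F_*:=F(b_*)\to\mu/2$ and $z_j=\tau_jAz_*$, where

$$
b_*=-\frac{\mu(2\mu+c)\eta}{2|\zeta|^2}\,(1+o(1)),\qquad z_*:=\eta+(1+\eta^2)b_*+\mathrm i\,\frac\sigma\mu\,b_*.
$$

If $\sigma\ne1$, then $|c|\to\infty$ and $\eta=o(|b_*|)$, so that $z_*=(b_*/\mu)(\mathrm i\bar\zeta+o(1))$. If $\sigma=1$, then $c=0$ and $z_*=\eta|\zeta|^{-2}(\bar\zeta+o(1))$. We put $\chi:=1$ in the first case and $\chi:=-1$ in the second. In both cases,

$$
0\ne z_*\to0,\qquad\frac{\zeta z_*^2}{|z_*|^2}\to-\chi\bar\zeta. \tag{14}
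$$

Altogether, $z=\mathcal Z^\xi w+\xi Az_*\tau$. The real-linear maps $\mathcal Z^\xi$ do not depend on $A$ and tend to multiplication by $1/(2\zeta)$. Integrating (7), we find

$$
V^0-V^1=\frac{\kappa_{\rm s}}2-2n_{\rm a}F_*A^2+A\sum_j\tau_j\operatorname{Im}(z_*w_j)+\frac12\operatorname{Im}\sum_j\big((\mathcal Z^1-\mathcal Z^0)w\big)_jw_j.
$$

We now introduce the scales

$$
A_0:=\left(\frac{\kappa_{\rm s}}{4n_{\rm a}F_*}\right)^{1/2},\qquad w_*:=2\zeta A_0z_*,\qquad\Lambda:=2\mu A_0^2|z_*|^2.
$$

A *station with threshold* $\hat\theta$ is one with $A^2=A_0^2+\hat\theta\Lambda/(2n_{\rm a}F_*)$. The constant term of $V^0-V^1$ is then $-\hat\theta\Lambda$, and $A/A_0\to1$.

From here on we write $w=w_*\omega$ and also divide the responses by $w_*$. The coefficients of the scaled responses converge to those of the *ideal responses*

$$
\text{station: }\ \omega\mapsto\xi\tau,\qquad\text{terminal: }\ \omega\mapsto0,\qquad\text{relay: }\ (\omega_1,\omega_2)\mapsto(\omega_2,\omega_1). \tag{15}
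$$

For a station, this follows from the formula for $z$. A terminal is covered by the calculation for $A=0$, with one arm and $a=\eta b$. A relay of length zero has $P_1=P_2$ and $Q_1+Q_2=0$, and $v_1=v_2$ is optimal. Its problem is (13) with the datum $w_1+w_2$, so $2\zeta z_1=2\zeta z_2=w_1+w_2$.

Define $\Pi(\omega):=-\operatorname{Im}(\bar\zeta\omega)/\mu$, and note that $\Pi(\omega)=\omega$ for real $\omega$. By (14),

$$
\left|\frac{V^0-V^1}\Lambda-\chi\sum_j\tau_j\Pi(\omega_j)+\hat\theta\right| \tag{16}
$$

tends to zero uniformly for $\|\omega\|\le2$.

Given $\delta>0$, we first take $L$ so large that all errors are at most $\delta/3$. By the continuity shown in Section 3.2, they remain at most $2\delta/3$ for some $\ell_0>0$. Finally, $\Gamma\to0$ as $\bar p\to\infty$, so Lemma 2 applies on any given ball. This yields the following.

**Lemma 3** *Given $n_{\rm a}$, finitely many thresholds, and $\delta>0$, there are $L,\ell_0>0$ such that the following holds for all $\gamma\ge0$, all $R\ge2$, and all sufficiently large $\bar p$.*

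*For $\|\omega\|\le R$ and a fixed valve position, the optimality system of each station, terminal, and relay has a solution that satisfies (5). On this ball, the response differs from (15) by a map $E$ with $\|E(0)\|\le\delta$ and $\operatorname{Lip}E\le\delta$. For $\|\omega\|\le2$, the quantity (16) is at most $\delta$.*

### 5.2. Assembling the network

Let $H(t)=1$ for $t>0$ and $H(t)=0$ for $t<0$, applied componentwise. We want the valves to obey

$$
\xi^l=H\left(B\xi^{l-1}+C\xi^{l-2}-\theta\right). \tag{17}
$$

Here $B$ is a symmetric integer $n\times n$ matrix with zero diagonal, $C$ is a diagonal integer matrix, and $\theta\in(\mathbb Z+\frac12)^n$. We call (17) *$\Delta$-bounded* if $\sum_{i'}|B_{ii'}|+|C_{ii}|+|\theta_i|\le\Delta$ for all $i$.

The relaxation spreads each signal over many iterations, and we first undo this effect. On bounded sequences indexed by $l\ge0$, let $\mathsf D$ be the delay by one step, with first entry zero. For zero initial data, (3) transmits a signal across a cut by the operator

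$$
\mathsf F:=(1-\varepsilon)\mathsf D(1-\varepsilon\mathsf D)^{-1},\qquad\|\mathsf F\|\le1.
$$

We have

$$
\varepsilon(1-\mathsf F)=\varepsilon(1-\mathsf D)(1-\varepsilon\mathsf D)^{-1},\qquad\mathsf F=\mathsf D\big(1-\varepsilon(1-\mathsf F)\big).
$$

The map $t\mapsto(1-t)/(1-\varepsilon t)$ sends the closed unit disc onto the disc with diameter $[0,2/(1+\varepsilon)]$. Hence, $\varepsilon(1-\mathsf F)$ has spectral radius at most $2\varepsilon/(1+\varepsilon)<1$, and

$$
\mathsf D=\mathsf F\sum_{r\ge0}\varepsilon^r(1-\mathsf F)^r
$$

in the operator norm. We truncate the series and approximate the numbers $\varepsilon^r$, $r\ge1$, by rationals. This gives a polynomial $f$ with rational coefficients such that

$$
f(0)=0,\qquad f(1)=1,\qquad\|f(\mathsf F)-\mathsf D\|\le\frac1{16\Delta},\qquad\|f(\mathsf F)^2-\mathsf D^2\|\le\frac1{16\Delta}. \tag{18}
$$

We choose an integer $N\ge1$ for which $Nf$ and $Nf^2/2$ have integer coefficients.

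A *line of order $r$* joins two station ports $j_1,j_2$ through a chain of $r-1$ relays, and thus through $r$ cuts. Its *sign* is $\chi\tau_{j_1}\tau_{j_2}$. Either sign can be obtained by a suitable choice of hubs. The network is built as follows.

1. Take $n$ stations with the thresholds $N\theta_i$.
2. For $i<i'$ and each monomial $c_rt^r$ of $NB_{ii'}f(t)$, join the stations $i$ and $i'$ by $|c_r|$ lines of order $r$ and sign $\operatorname{sign}c_r$.
3. In the same way, join station $i$ to itself according to $NC_{ii}f(t)^2/2$. These lines have order at least two.
4. Attach a terminal to every unused port.

The number of line ends at a station has a bound that depends only on $\Delta$ and $\varepsilon$. We take this bound as $n_{\rm a}$. The network then consists of $O(n)$ sub-graphs from a finite catalogue that does not depend on $n$. It is connected if the graph of $B$ is connected.

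We put $K:=4^{2\deg f}$ and apply Lemma 3 with a $\delta$ that satisfies

$$
\delta\left(1+10\,n_{\rm a}K|\zeta|/\mu\right)\le\frac1{16}. \tag{19}
$$

For initial data with $\|w^0\|\le R_0$, we use the radius $R:=KR_0/|w_*|+2$.

Suppose that $\mathring\omega$ is real, $\|\mathring\omega\|\le1$, and $\|\omega-\mathring\omega\|\le5K\delta$. Then $\|\omega\|\le2$. By Lemma 3 and (19), the values of station $i$ at $\omega$ satisfy

$$
\left|\frac{V_i^0-V_i^1}{N\Lambda}-\frac\chi N\sum_{\text{ports }j\text{ of }i}\tau_j\mathring\omega_j+\theta_i\right|\le\frac1{16}. \tag{20}
$$

### 5.3. The course of the iteration

We write (3) as $\omega^{l+1}=\varepsilon\omega^l+(1-\varepsilon)\mathcal T^{\xi^l}(\omega^l)$. Starting at a port $j$, cross its cut and continue through relays until a station or a terminal is reached. We call the port reached the *source* of $j$ and denote the number of cuts crossed by $r(j)\le2\deg f$. The norm

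$$
\|\omega\|_*:=\max_j4^{-r(j)}|\omega_j|
$$

satisfies $\|\omega\|_*\le\|\omega\|\le K\|\omega\|_*$.

With the ideal responses, the $j$th component of $\mathcal T^\xi$ is either independent of $\omega$ or a copy of a component whose value of $r$ is $r(j)-1$. The ideal map is therefore $\frac14$-Lipschitz in $\|\cdot\|_*$. Since $K\delta\le\frac14$, the true map is $\frac12$-Lipschitz in this norm on the ball $\|\omega\|\le R$.

Let $(\xi^l)$ be any sequence of valve positions. Let $\mathring\omega^l$ be the iterates for this sequence with the ideal responses and $\mathring\omega^0=0$. If the source of $j$ is a port of station $i$ with hub sign $\tau$, then $\mathring\omega_j=\tau\mathsf F^{r(j)}\xi_i$. If it belongs to a terminal, then $\mathring\omega_j=0$. In particular, $\mathring\omega^l$ is real and $\|\mathring\omega^l\|\le1$. At such points the true and ideal maps differ by at most $2\delta$. With $\rho_\varepsilon:=(1+\varepsilon)/2$, we obtain

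$$
\|\omega^{l+1}-\mathring\omega^{l+1}\|_*\le\rho_\varepsilon\|\omega^l-\mathring\omega^l\|_*+2(1-\varepsilon)\delta.
$$

By induction, the iterates remain in the ball of radius $R$, and

$$
\|\omega^l-\mathring\omega^l\|\le K\left(\rho_\varepsilon^l\|\omega^0\|+4\delta\right). \tag{21}
$$

Hence, (20) applies from some index $l_0$ on, and $l_0=0$ if $w^0=0$.

A line of order $r$ from station $i'$ contributes its sign times $\mathsf F^r\xi_{i'}$ to the sum $\chi\sum_j\tau_j\mathring\omega_j$ at station $i$. A line from station $i$ to itself contributes twice. By construction,

$$
\frac\chi N\sum_{\text{ports }j\text{ of }i}\tau_j\mathring\omega_j=\left(Bf(\mathsf F)\xi+Cf(\mathsf F)^2\xi\right)_i.
$$

Set $\xi^{-1}=\xi^{-2}=0$. For $l\ge l_0$, (18) and (20) show that $(V_i^0-V_i^1)/(N\Lambda)$ lies within $\frac18$ of

$$
\left(B\xi^{l-1}+C\xi^{l-2}-\theta\right)_i\in\mathbb Z+\tfrac12.
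$$

The optimal valve position is therefore unique and is given by (17).

We now freeze $\xi$. The ideal map has a fixed point $\bar\omega$ with the components $\tau\xi_i$ or $0$. The true map sends the ball $\|\omega-\bar\omega\|_*\le4\delta$ into itself and has a fixed point $\omega^\xi$ there. The frozen iteration approaches $\omega^\xi$ with the factor $\rho_\varepsilon$ in $\|\cdot\|_*$.

At the fixed point, every cut satisfies

$$
w_j+w_{j'}=2\zeta z_j=2\zeta z_{j'}. \tag{22}
$$

Thus, $p$ and $\phi$ are continuous across the cut. Adding the Robin conditions of the two ports gives the Kirchhoff conditions for $q$ and $\psi$. The local solutions therefore form a solution of the optimality system on $G$. It satisfies (5), which is a pointwise condition, so it is the unique global minimizer for this $\xi$.

It follows that the mixed-integer iteration converges if $\xi^l$ is eventually constant. Conversely, if $\omega^l$ converges, then so do the responses, by (3). For $l\ge l_0$, the response of station $i$ lies within $3\delta$ of $\xi_i^l\tau$. Hence, $\xi^l$ is eventually constant.

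### 5.4. The optimal values

It remains to compare the values $I^*(\xi)$, with an error that does not grow with $n$. We introduce

$$
\mathcal L(\xi,w):=\sum_mV_m^\xi(w)+\sum_{\text{cuts}}\operatorname{Im}\frac{(w_j+w_{j'})^2}{4\zeta}.
$$

By (7) and (22), the fixed point $w^\xi=w_*\omega^\xi$ is a critical point of $\mathcal L(\xi,\cdot)$. At this point, the two port terms of (2) at a cut add up to

$$
\mu\phi^2+\mu P^2-2(\sigma\phi+\mu P)P=-\operatorname{Im}(\zeta z^2).
$$

This cancels the corresponding term of the second sum. Hence, $\mathcal L(\xi,w^\xi)=I^*(\xi)$.

Let $\xi$ and $\xi'$ differ only in $\xi_i=0$ and $\xi_i'=1$. For $t\in[0,1]$, we replace $V_i$ by $(1-t)V_i^0+tV_i^1$ and interpolate $z$ and the response in the same way. Formula (7) and the contraction argument remain valid. We obtain a critical point that is Lipschitz in $t$. In the scaled variables, it lies within $4K\delta$ of the ideal fixed point for $\xi_i=t$. Along this curve, the derivative of $\mathcal L$ is $V_i^1-V_i^0$ almost everywhere. From (20) and $f(1)=1$ we conclude that

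$$
\left|\frac{I^*(\xi)-I^*(\xi')}{N\Lambda}-\int_0^1\big((B\xi)_i+C_{ii}t-\theta_i\big)\,\mathrm dt\right|\le\frac1{16}.
$$

The integral equals $U(\xi)-U(\xi')$, where $U(\xi):=\theta^\top\xi-\frac12\xi^\top(B+C)\xi$. Changing one valve at a time, we obtain, for all $\xi$ and $\xi'$,

$$
\left|\frac{I^*(\xi)-I^*(\xi')}{N\Lambda}-\big(U(\xi)-U(\xi')\big)\right|\le\frac1{16}\|\xi-\xi'\|_1. \tag{23}
$$

The results of this section are collected in the next theorem.

**Theorem 2** *Let $\sigma,\mu,\alpha,\kappa_{\rm s},\Delta>0$ and $\varepsilon\in[0,1)$, and assume (11). There is a finite catalogue of sub-graphs, each a tree with at most one valve, from which every $\Delta$-bounded recursion (17) yields a network with $n$ valves and $O(n)$ sub-graphs. Let $\gamma\ge0$ and $R_0>0$, and let $\bar p$ exceed a bound that does not depend on $n$. Then the following holds for $\|w^0\|\le R_0$.*

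*a) For each frozen $\xi$, problem (1) has a unique minimizer, and its Robin data $w^\xi$ satisfy*

$$
\|w^l-w^\xi\|\le K\left(\frac{1+\varepsilon}2\right)^l\|w^0-w^\xi\|,
$$

*with $K$ independent of $n$ and $\xi$.*

*b) The mixed-integer iteration obeys (17) for all large $l$. If $w^0=0$, it does so for all $l\ge0$, with $\xi^{-1}=\xi^{-2}=0$. It converges if and only if $\xi^l$ is eventually equal to some $\xi$, and its limit is then $w^\xi$.*

*c) The optimal values satisfy (23).*

**Example 1** *Take $n=1$, $B=0$, $C=-2$, and $\theta=-\frac12$. Since $U(1)-U(0)=\frac12$, the open valve is the unique optimum. However, (17) reads $\xi^l=1-\xi^{l-2}$, so the single valve ends up in a cycle of length four. For $R_0\ge2|w_*|$, this happens even if the iteration starts from the exact Robin data of the optimum.*

## 6. Lower bounds

### 6.1. Removing the symmetry

We consider a general threshold network

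$$
y^{t+1}=H(Wy^t-\theta'), \tag{24}
$$

where $W$ is an integer matrix, not necessarily symmetric, and $\theta_i'\in\mathbb Z+\frac12$. We call the components of $y$ *gates*. Let the integer $\Delta'$ bound the $|\theta_i'|$ and the absolute row and column sums of $W$. We put $M:=2\Delta'+1$, use two valves per gate, write $\xi=(a,b)$, and choose

$$
B=\begin{pmatrix}0&M\,\mathrm{Id}+W\\M\,\mathrm{Id}+W^\top&0\end{pmatrix},\qquad
C=\begin{pmatrix}-M\,\mathrm{Id}&0\\0&0\end{pmatrix},\qquad
\theta=\begin{pmatrix}\theta'\\\frac M2\mathbf 1\end{pmatrix}.
$$

This recursion is $\Delta$-bounded with a $\Delta$ that depends only on $\Delta'$. Since $\Delta'<M/2$, the second block of (17) gives $b^l=a^{l-1}$. The first block then becomes

$$
a^l=H\left(M(b^{l-1}-a^{l-2})+Wb^{l-1}-\theta'\right)=H(Wa^{l-2}-\theta').
$$

The lines from a station to itself thus cancel the echo from its partner, much like the reaction term of Thouless et al. (1977). For large $l$, two iterations perform one step of (24). If $w^0=0$, then $a^{2t}=a^{2t+1}=y^{t+1}$ for all $t\ge0$, where $y^0=0$.

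Put $U_0(y):=\theta'^\top y-y^\top Wy$. For binary $a$ and $b$,

$$
U(a,b)=\frac M2\|a-b\|_1+\theta'^\top a-a^\top Wb\ge U_0(a)+\frac12\|a-b\|_1,
$$

with equality if $a=b$. Suppose that

$$
U_0(y)-U_0(\mathbf 1)\ge\|y-\mathbf 1\|_1\quad\text{for all binary }y. \tag{25}
$$

Since $\|\xi-\mathbf 1\|_1\le2\|a-\mathbf 1\|_1+\|a-b\|_1$, we then have $U(\xi)-U(\mathbf 1)\ge\frac12\|\xi-\mathbf 1\|_1$. By Theorem 2, problem (1) has a unique global minimizer, and in it all valves are closed.

### 6.2. Cellular automata and halting

Consider a row of $n$ cells, each holding a fixed number of bits and updated from its own and its neighbors' bits by a fixed rule. The two end cells may have rules of their own.

We express the rules by layered circuits of a common depth $d$, consisting of AND, OR, NOT, and copy gates, none of them superfluous. We then identify the output layer with the input layer. This device is standard; compare Lemma 9 of Goles et al. (2016). It gives a network (24) with $O(n)$ gates and a bound $\Delta'$ independent of $n$.

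From any initial state, the input layer follows the automaton when it is read every $d$ steps. If the inner layers initially hold the values computed from the input layer, then the input layer at time $t$ shows step $\lceil t/d\rceil$ of the automaton. We can turn this initial state into $y^0=0$ by replacing $y_i$ with $1-y_i$ wherever $y_i^0=1$. Since $1-H(t)=H(-t)$, the form (24) is preserved, with a bound $\Delta_0$ independent of $n$.

We next add a *halting mechanism*. Let the gate $y_1$, called the flag, be a bit of the automaton that is initially zero. We put $\Omega:=3\Delta_0+1$ and give each gate $y_i$ a companion $\tilde y_i$, which starts at zero and obeys

$$
\tilde y_i^{t+1}=H\left(\Omega\tilde y_i^t+\tilde y_{i-1}^t-\tfrac12\right),\qquad\tilde y_0:=y_1.
$$

We also add $\Omega\tilde y_i^t$ to the input of $y_i$. The companions remain zero and have no effect until the flag is set. Once it is set, they switch to one in succession and stay there. The network then reaches the state $\mathbf 1$ and remains in it.

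The enlarged network satisfies (25). Indeed, raising a companion from zero to one lowers $U_0$ by at least $\Omega-\frac12\ge1$. Once all companions equal one, raising any other gate lowers $U_0$ by at least $\Omega-3\Delta_0=1$.

### 6.3. Counters and Turing machines

We use two automata. The first is a counter with the bits $c_i,c_i'$ in cell $i$. In each step, $c_i'$ receives the old value of $c_i$, the bit $c_1$ flips, and $c_{i+1}$ flips exactly if $c_i'=1$ and $c_i=0$.

By induction on $i$, from every initial state the bit $c_i$ eventually flips exactly once every $2^{i-1}$ steps. Apply Theorem 2 to the counter with $n$ cells and no halting mechanism. The sequence $\xi^l$ is eventually periodic, because (17) has finitely many states. Any of its periods is also a period of the subsequence obtained by reading every $2d$ iterations. This subsequence contains $c_n$, so the period is a multiple of $2^n$.

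Next, start the counter from zero. Then $c_i$ flips every $2^{i-1}$ steps from its first flip on. The times $t_i$ of the first flips satisfy $t_1=1$ and $t_{i+1}=t_i+2^{i-1}+1$, so $t_{n+1}=2^n+n$. We take $n+1$ cells and add the halting mechanism with the flag $c_{n+1}$. From $w^0=0$, the iteration eventually closes all valves and converges to the global optimum. Before that, the valves of $c_1$ change at least $2^n$ times. The valves of the companions, which make up half of all valves, are open for all $l<2^n$.

The second automaton comes from the following fact: there is a fixed deterministic Turing machine that uses only the cells occupied by its input and whose acceptance problem is PSPACE-complete. Such a machine is obtained by padding the inputs of a polynomial-space machine; see Garey and Johnson (1979, Section 7.4).

We regard the machine as a cellular automaton by storing its state in the scanned cell. Upon acceptance, it moves to the first cell and sets a flag there. We add one bit that flips in every step, and then the halting mechanism. The resulting gas network, described by a list of catalogue items and a pairing of their ports, can be computed in polynomial time. If the machine accepts, the iteration from $w^0=0$ converges to the global optimum. Otherwise, some valve flips forever and the iteration does not converge.

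One value of $\Delta$ serves all three constructions, so we arrive at the main result.

**Theorem 3** *Let $\sigma,\mu,\alpha,\kappa_{\rm s}>0$ and $\varepsilon\in[0,1)$, and assume (11). There is a finite catalogue of sub-graphs, each a tree with at most one valve, such that the following holds for all $\gamma\ge0$, all $R_0>0$, and all sufficiently large $\bar p$.*

*a) For every $n$ there is a connected network of $O(n)$ catalogue items on which the mixed-integer iteration from $w^0=0$ converges to the unique global minimizer of (1), but some valve changes its position at least $2^n$ times. In each of the first $2^n$ iterations, at least half of the valves are in the wrong position.*

*b) For every $n$ there is a connected network of $O(n)$ catalogue items on which the iteration converges for no $w^0$ with $\|w^0\|\le R_0$. The valve positions become periodic, with a least period of at least $2^n$.*

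*c) It is PSPACE-hard to decide whether the iteration from $w^0=0$ converges on a given network of catalogue items. This remains true under the promise that the global minimizer is unique, has all valves closed, and is the limit whenever the iteration converges.*

*On all networks constructed for a), b), and c), the iteration with frozen valves satisfies the estimate of Theorem 2 a).*

**Remark 2** *Unlike Theorem 1, this result is stable under perturbations. The proofs use the sub-graphs only through Lemma 3, whose inequalities hold in the linear model with room to spare, and the constant in Lemma 2 is locally uniform in the lengths. The lengths and the data may therefore be perturbed independently in all sub-graphs, within a tolerance that does not depend on $n$.*

## 7. Conclusion

The Zeno phenomenon anticipated by Leugering et al. (2017) occurs with a single valve when there are no switching costs. Excluding ties makes the number of valve changes finite whenever the iteration converges, but it gives neither convergence nor a polynomial bound. This is so even if the sub-graphs have bounded size, the local problems are solved exactly, and the iteration with frozen valves converges uniformly in the size of the network. Unless P = PSPACE, no test that runs in polynomial time characterizes the networks on which the method converges.

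The networks of Theorem 3 are worst-case constructions. They depend on $\sigma$, $\mu$, and $\varepsilon$, and they use a high reference pressure to keep friction small. Our results do not cover parameters that change during the iteration, such as growing penalties, or rules that eventually freeze the valves. A general convergence theorem for the mixed-integer problem has to modify the iteration, for instance in one of these ways, or restrict the class of problems.
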